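\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Geometric Quantiles and Tukey Depth Under General Norms, with a Characterisation of Subspaces of $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

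\begin{document}
\maketitle

\begin{abstract}
\noindent Geometric quantiles are defined through a norm, whereas halfspace (Tukey) depth needs none. Singha, Kratz and Vadlamani showed that Euclidean quantile regions contain suitable depth regions. We ask which norms admit such an inclusion, and at what depth level. The quantile region of order $\alpha$ contains the depth region of level $(1-\alpha)/2$ for every density if and only if the norm embeds isometrically in $L_1$. For Banach spaces of nontrivial type there is a gap: either an equivalent norm achieves this level, or no equivalent norm achieves a level below $\min\{1/2,1-\alpha\}$ uniformly in the dimension. The latter value is exactly the optimal level for $\ell_p$ when $2<p\le3$. In high dimension, a point of depth close to $1/2$ is nearly a geometric median for $p\le2$. Its order can approach $1/2$, and no more, for $2<p<\infty$, and it can approach $1$ for $p=\infty$.
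\end{abstract}

\section{Introduction}

Multivariate observations have no canonical order, and several constructions are used to rank them from the centre outwards. Two of the best established are the halfspace depth \cite{Tukey} and the geometric quantiles \cite{Chaudhuri}. The first uses only the linear structure of the sample space. The second minimises an expected distance, and so requires a norm. The Euclidean norm is the usual choice, but $\ell_p$ quantiles have been studied in \cite{Chakraborty}, and medians and quantiles in Banach spaces in, e.g., \cite{Kemperman,CC,Romon}.

A quantitative link between the two constructions was recently found by Singha, Kratz and Vadlamani \cite[Theorem 3.3]{SKV}. For a continuous, fully supported distribution and $\alpha$ near $1$, they show that the Euclidean quantile region of order $\alpha$ contains the depth region of level $(1-\alpha^2)/M_\gamma$. The constant $M_\gamma<1$ depends on the distribution and tends to $0$ with the dimension. They deduce a moment-free lower bound on extreme quantiles, and point out that little is known about such containments in general.

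Only one side of this inclusion involves the norm. This raises the question studied here: \emph{which norms make Tukey-deep points central, and how much depth does a given norm require?} We denote by $h(\alpha)$ the threshold above which depth regions lie in the quantile region of order $\alpha$ for every distribution with a density. On the real line, $h(\alpha)=(1-\alpha)/2$. Since depth never exceeds $1/2$, the value $h(\alpha)=1/2$ means that no useful inclusion exists.

The answer is governed by embeddability in $L_1$. We first prove that a norm has the univariate value of $h$, at one order or equivalently at all orders, exactly when it embeds isometrically in $L_1$. In the Euclidean case, this removes $M_\gamma$ and gives the best possible level. We then prove that a Banach space of nontrivial type which is not isomorphic to a subspace of $L_1$ has $h(\alpha)\ge\min\{1/2,1-\alpha\}$, where $h$ is maximised over finite-dimensional subspaces. Finally, for $\ell_p$ we obtain the following values.
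\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
 & optimal level $h(\alpha)$ & orders with $h(\alpha)<1/2$\\ \hline
$1\le p\le2$ & $(1-\alpha)/2$ & all\\
$2<p\le3$ & $\min\{1/2,\,1-\alpha\}$ & $\alpha>1/2$\\
$3<p<\infty$ & of order $\min\{1,\,p(1-\alpha)\}$ & $\alpha>1/2$\\
$p=\infty$ & $1/2$ & none
\end{tabular}
\end{center}

Besides \cite{SKV}, the closest results we know concern exact medians. A point of depth exactly $1/2$ for a density is a centre of angular symmetry \cite{RS}, hence a geometric median for every norm. Our results show that the stability of this fact depends strongly on the norm. In location theory, \cite{Durier} compares majority-rule points with Fermat--Weber points in normed planes. Our tools are classical: the representation of norms by cosine transforms, from the theory of zonoids and generalised zonoids \cite{Bolker,Weil,Schneider}, the embedding criterion of \cite{LP}, and stable random vectors \cite{LT}. Our second theorem is similar in spirit to \cite{AKR}, where norms that admit small sketches are shown to embed in $L_r$ for $r<1$.

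{\it Notation.} We write $N$ for a norm and $N_*$ for its dual norm. The Euclidean sphere $S^{d-1}$ carries the uniform probability $\sigma$, and $G$ is a standard Gaussian vector. We set $\sgn0=0$, $x^{\langle s\rangle}=|x|^s\sgn x$ and $\mathbf 1=(1,\dots,1)$.

{\it Structure of the paper.} Section~\ref{sec:prelim} collects the definitions and the results we quote. Section~\ref{sec:general} proves the characterisation of subspaces of $L_1$ and the gap theorem. Section~\ref{sec:lp} treats $\ell_p$ norms, using a moment inequality proved in Appendix~\ref{app:moment}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ and $Y$ are random vectors with a density on $\real^d$. No moment is assumed.

\begin{definition}[Geometric quantile \cite{Chaudhuri}]
Let $N$ be a norm on $\real^d$ and let $N_*(u)<1$. A geometric quantile of $X$ with index $u$ is a minimiser of
\[
q\mapsto\E\big[N(q-X)-N(X)\big]-\ip uq .
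\]
Its order is $N_*(u)$. For $0<\alpha<1$, the region $G_N(\alpha\mid X)$ is the set of all quantiles of order at most $\alpha$.
\end{definition}

A norm is Lipschitz and differentiable almost everywhere. The objective is therefore convex and differentiable, with gradient $\E\nabla N(q-X)-u$. For $e\in\real^d$, put
\[
g_e(y)=\ip{\nabla N(y)}e,\qquad R(Y)=N_*\big(\E\nabla N(Y)\big)=\max_{N(e)=1}\E g_e(Y).
\]
Then $G_N(\alpha\mid X)=\{x:R(x-X)\le\alpha\}$, whether or not quantiles are unique. The function $g_e$ is odd and homogeneous of degree $0$, with $|g_e|\le N(e)$ and $g_y(y)=N(y)$. Hence $g_a(a+z)=N(a+z)-g_z(a+z)\ge N(a)-2N(z)$, that is,
\begin{equation}\label{eq:near}
g_e(a+z)\ge1-\frac{2N(z)}{N(a)}\qquad\text{when } e=\frac a{N(a)} .
\end{equation}

\begin{definition}[Halfspace depth \cite{Tukey}]
Put $HD(Y)=\inf_{v\ne0}\pr(\ip vY\ge0)$. The depth of $x$ with respect to $X$ is $HD(x-X)$, and the depth region of level $h$ is $\calD(h\mid X)=\{x:HD(x-X)\ge h\}$.
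\end{definition}

Since hyperplanes carry no mass,
\[
\tau(Y):=\sup_{v\in\real^d}\big|\E\sgn\ip vY\big|=1-2HD(Y).
\]

\begin{definition}[Optimal level]
For a norm $N$ on $\real^d$ and $0<\alpha<1$, let
\[
h_N(\alpha)=\sup\{HD(Y):R(Y)>\alpha\}.
\]
For a Banach space $E$, let $h_E(\alpha)$ be the supremum of these numbers over the finite-dimensional subspaces of $E$.
\end{definition}

The inclusion $\calD(h\mid X)\subseteq G_N(\alpha\mid X)$ holds for all $X$ if $h>h_N(\alpha)$, and fails for some $X$ if $h<h_N(\alpha)$. Both $R$ and $HD$ are continuous in total variation. After adding a small Gaussian noise, any such failure can thus be realised by a smooth, everywhere positive density.

For $1\le p<\infty$, we call $N$ an \emph{$L_p$-norm} if
\begin{equation}\label{eq:Lp}
N(y)^p=\int_{S^{d-1}}|\ip vy|^p\,\mu(dv)
\end{equation}
for a finite positive measure $\mu$. Equivalently, $(\real^d,N)$ embeds isometrically in $L_p$. The $L_1$-norms are those whose dual ball is a zonoid. They include all norms on $\real^2$ and all $L_p$-norms with $p\le2$ (see \cite{Bolker}), but not the norm of $\ell_p^d$ when $2<p\le\infty$ and $d\ge3$ \cite{Bolker,Dor}.

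We will use the following known facts.
\begin{itemize}
\item[(F1)] \cite[Section 3.4]{Groemer} Let
\[
\calH\varphi(y)=\int\sgn\ip vy\,\varphi(v)\,\sigma(dv),\qquad
\calC\varphi(y)=\int|\ip vy|\,\varphi(v)\,\sigma(dv).
\]
On $S^{d-1}$, the operator $\calH$ multiplies the spherical harmonics of each odd degree by a nonzero constant, and $\calC$ does so for each even degree. Thus $\calH$ is a bijection of the odd polynomials on the sphere, and $\calC$ is a bijection of the even ones.

\item[(F2)] \cite[Section 7]{LP} Let $1\le r\le2$. A Banach space $(E,N)$ is isomorphic to a subspace of an $L_r$ space if there is $\lambda<\infty$ such that, for all finite families in $E$,
\[
\sum_i|\ip v{y_i}|^r\le\sum_j|\ip v{z_j}|^r\ \text{ for all }v\in E^*
\quad\Longrightarrow\quad\sum_iN(y_i)^r\le\lambda\sum_jN(z_j)^r .
\]
Moreover, every $L_r$ space embeds isometrically in an $L_1$ space.

\item[(F3)] \cite[Chapters 5 and 9]{LT} A Banach space $(E,N)$ has type $p_0\in(1,2]$ if $\E N(\sum\epsilon_ix_i)\le T(\sum N(x_i)^{p_0})^{1/p_0}$ for some $T$ and all finite families, where the $\epsilon_i$ are independent uniform signs. Suppose this holds, let $1<r<p_0$, and let the $\theta_i$ be independent with $\E e^{\mathrm it\theta_i}=e^{-|t|^r}$. Then there are $c,C>0$, depending only on $E$ and $r$, such that
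\[
c\Big(\sum N(x_i)^r\Big)^{1/r}\le\E N\Big(\sum\theta_ix_i\Big)\le C\Big(\sum N(x_i)^r\Big)^{1/r}.
\]
\end{itemize}
A space has \emph{nontrivial type} if it has some type $p_0>1$. All uniformly convex spaces and all uniformly smooth spaces do.

\section{General inclusions between depth regions and geometric quantile regions}\label{sec:general}

We first identify the norms for which the univariate relation between depth and order survives as an inclusion.

\begin{theorem}[Characterisation]\label{thm:char}
Every norm $N$ on $\real^d$, $d\ge2$, satisfies $h_N(\alpha)\ge(1-\alpha)/2$ for all $\alpha\in(0,1)$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is an $L_1$-norm.
\item[(ii)] For every $X$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:incl}
\calD\Big(\frac{1-\alpha}2\,\Big|\,X\Big)\subseteq G_N(\alpha\mid X).
\end{equation}
\item[(iii)] $h_N(\alpha)=(1-\alpha)/2$ for at least one $\alpha\in(0,1)$.
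\end{enumerate}
\end{theorem}

Thus \eqref{eq:incl} holds for every norm in the plane. For $\ell_p^d$ with $d\ge3$, it holds when $p\le2$, and it fails at every order, for some $X$, when $p>2$.

\begin{rem}[On the Euclidean case]
The level $(1-\alpha)/2$ is smaller than the level $(1-\alpha^2)/M_\gamma$ of \cite{SKV}. It depends neither on the distribution nor on the dimension, and it is valid at all orders.
\end{rem}

As in \cite[Theorem 3.7]{SKV}, the comparison with depth yields a lower bound by univariate quantiles. Write $Q_v(\beta)=\inf\{t:\pr(\ip vX\le t)\ge\beta\}$.

\begin{cor}\label{cor:univ}
Let $N$ be an $L_1$-norm and let $q$ be a geometric quantile of order $\alpha$. For every $x_0\in\real^d$,
\[
N(q-x_0)\ge\inf_{N_*(v)=1}\Big\{Q_v\Big(\frac{1+\alpha}2\Big)-\ip v{x_0}\Big\}.
\]
\end{cor}

\noindent{\it Proof of Theorem~\ref{thm:char}.}
The main step is to determine when $R$ is bounded by a multiple of $\tau$.

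\begin{proposition}\label{prop:K}
Let $K\ge1$. We have $R(Y)\le K\tau(Y)$ for all $Y$ if and only if there is a finite signed measure $\mu$ on $S^{d-1}$ such that, for all $y$,
\begin{equation}\label{eq:K}
N(y)=\int|\ip vy|\,\mu(dv)\qquad\text{and}\qquad\int|\ip vy|\,|\mu|(dv)\le KN(y).
\end{equation}
For $K=1$, this means that $N$ is an $L_1$-norm.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Assume \eqref{eq:K}. By Fubini's theorem, $|\mu|(y^\perp)=0$ for almost every $y$. At such points, $\nabla N(y)=\int\sgn\ip vy\,v\,\mu(dv)$. Therefore
\begin{equation}\label{eq:avg}
\E g_e(Y)=\int\E\big[\sgn\ip vY\big]\ip ve\,\mu(dv)\le K\,N(e)\,\tau(Y).
\end{equation}
This computation is also valid for a seminorm $N$.

Conversely, assume $R\le K\tau$. Let $\psi$ be odd and continuous on $S^{d-1}$. For small $\varepsilon>0$, let $Y$ have density $1+\varepsilon\psi(y/\|y\|_2)$ with respect to the law of $G$. Then $\E g_e(Y)=\varepsilon\int g_e\psi\,d\sigma$ and $\tau(Y)=\varepsilon\|\calH\psi\|_\infty$, so that
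\begin{equation}\label{eq:dual}
\Big|\int\ip{\nabla N}e\,\psi\,d\sigma\Big|\le K\,N(e)\,\|\calH\psi\|_\infty\qquad\text{for all }e\in\real^d .
\end{equation}

We now regularise $N$. On the orthogonal group with its Haar measure, let $k_n(O)$ be the probability density proportional to $(d+\tr O)^n$, and define the norm
\[
N_n(y)=\int N(Oy)\,k_n(O)\,dO .
\]
The $k_n$ concentrate at the identity, so $N_n\to N$ uniformly on the sphere. Inequality \eqref{eq:dual} holds for each norm $N\circ O$, by a change of variables. Averaging in $O$ shows that it holds for $N_n$.

For orthogonal $U$ we have $N_n(Uy)=\int N(Oy)k_n(OU^\top)\,dO$. As $k_n$ is a polynomial, the rotates of $N_n$ span a finite-dimensional space. On the sphere, $N_n$ is therefore a finite sum of spherical harmonics, all of even degree. By (F1), $N_n=\calC\varphi_n$ for an even polynomial $\varphi_n$. It follows that $\ip{\nabla N_n}e=\calH(\ip\cdot e\varphi_n)$. Since the kernel of $\calH$ is symmetric, \eqref{eq:dual} for $N_n$ becomes
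\[
\Big|\int\ip ve\,\varphi_n(v)\,\calH\psi(v)\,\sigma(dv)\Big|\le K\,N_n(e)\,\|\calH\psi\|_\infty .
\]
By (F1), the functions $\calH\psi$ include all odd polynomials, and these are uniformly dense among odd continuous functions. The function $\ip\cdot e\varphi_n$ is odd. Taking the supremum over $\psi$ gives
\begin{equation}\label{eq:TV}
\int|\ip ve|\,|\varphi_n(v)|\,\sigma(dv)\le K\,N_n(e).
\end{equation}

Summing \eqref{eq:TV} over an orthonormal basis shows that the measures $\varphi_n\sigma$ have bounded total variation. Let $\mu$ be a weak$^*$ limit of a subsequence. The identity in \eqref{eq:K} follows from $N_n=\calC\varphi_n$. The inequality follows from \eqref{eq:TV} and the lower semicontinuity of total variation.

Finally, if $K=1$, then \eqref{eq:K} gives $\int|\ip vy|\,(|\mu|-\mu)(dv)\le0$ for all $y$. Hence $\mu=|\mu|$.
\end{proof}

We return to the theorem. Let $N(e)=1$ and $0<h<(1-\alpha)/2$. Take $Y=S(e+\varepsilon G)$, where $S$ is an independent sign with $\pr(S=-1)=h$. Then $\tau(Y)\le1-2h$, so $HD(Y)\ge h$. By \eqref{eq:near}, $R(Y)\ge(1-2h)(1-2\varepsilon\E N(G))$, which exceeds $\alpha$ for small $\varepsilon$. This proves $h_N(\alpha)\ge(1-\alpha)/2$, and hence also that (ii) implies (iii).

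Under (i), Proposition~\ref{prop:K} gives $R\le1-2HD$, and (ii) follows.

Suppose that (i) fails, and fix $\alpha$. By Proposition~\ref{prop:K}, there are $Y$ and $e$, with $N(e)=1$, such that
\[
t:=\tau(Y)<\rho:=\E g_e(Y).
\]
We may assume that $\rho>\alpha$. Indeed, let $Y'$ be the mixture of $Y$, with weight $\lambda$, and of $e+\varepsilon G$, with weight $1-\lambda$. Then
\[
\tau(Y')\le\lambda t+1-\lambda,\qquad\E g_e(Y')\ge\lambda\rho+(1-\lambda)\big(1-2\varepsilon\E N(G)\big).
\]
For $0<\lambda<1-\alpha$ and small $\varepsilon$, the second bound exceeds both $\alpha$ and the first, and we replace $Y$ by $Y'$.

Now choose $\lambda'\in(0,1)$ with $\lambda't<\alpha<\lambda'\rho$. The mixture of $Y$, with weight $\lambda'$, and of $G$ has $\tau=\lambda't<\alpha$ and $R\ge\lambda'\rho>\alpha$. Hence $h_N(\alpha)>(1-\alpha)/2$. Since $\alpha$ was arbitrary, (iii) fails. \hfill$\Box$

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
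We have $\tau(q-X)\ge R(q-X)=\alpha$. The map $v\mapsto\E\sgn\ip v{q-X}$ is odd, and continuous away from $0$. So some $v$ with $N_*(v)=1$ satisfies $\pr(\ip vX\le\ip vq)\ge(1+\alpha)/2$. Then $N(q-x_0)\ge\ip v{q-x_0}\ge Q_v((1+\alpha)/2)-\ip v{x_0}$.
\end{proof}

Theorem~\ref{thm:char} does not say how much is lost for other norms. The next theorem shows that, far from $L_1$, the required depth doubles at the extreme orders, and that no level below $1/2$ controls the central ones.

\begin{theorem}[Gap]\label{thm:gap}
Let $E$ be a Banach space of nontrivial type.
\begin{enumerate}
\item If $E$ is isomorphic to a subspace of an $L_1$ space, then some equivalent norm satisfies $h_E(\alpha)=(1-\alpha)/2$ for all $\alpha$.
\item Otherwise, every equivalent norm satisfies
\begin{equation}\label{eq:gap}
h_E(\alpha)\ge\min\{1/2,\,1-\alpha\}\qquad\text{for all }\alpha\in(0,1).
\end{equation}
\end{enumerate}
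\end{theorem}

\begin{rem}[On the strength of the conclusion]
Suppose that, in all finite-dimensional subspaces of a uniformly convex space, every point of depth at least $0.499$ is a quantile of order at most $0.49$. By Theorem~\ref{thm:gap}, this weak property already forces the space to be isomorphic to a subspace of $L_1$. The bound \eqref{eq:gap} cannot be improved at any order, since Theorem~\ref{thm:lp} shows that $\ell_3$ attains it.
\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:gap}.}
Part 1 follows from Theorem~\ref{thm:char}, applied to the norm inherited from $L_1$. For part 2, we construct two distributions that halfspaces cannot distinguish but that the norm can.

\begin{proposition}\label{prop:mask}
Let $E$ be any Banach space. Suppose that for every $\delta>0$ there are a finite-dimensional subspace, a unit vector $e$ in it, and random vectors $A,B$ with densities on it, such that
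\[
\sup_{v\ne0}\big|\pr(\ip vA\ge0)-\pr(\ip vB\ge0)\big|\le\delta,\qquad\E g_e(A)\ge1-\delta,\qquad\E g_e(B)\le\delta .
\]
Then \eqref{eq:gap} holds.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Let $0<h<\min\{1/2,1-\alpha\}$. Let $Y$ be the mixture of $A$, with weight $1-h$, and of $-B$, with weight $h$. For all $v\ne0$,
\[
\pr(\ip vY\ge0)\ge h\big[\pr(\ip vA\ge0)+1-\pr(\ip vB\ge0)\big]\ge h(1-\delta).
\]
Also, $R(Y)\ge(1-h)(1-\delta)-h\delta=1-h-\delta$, which exceeds $\alpha$ for small $\delta$. Letting $\delta\to0$ gives $h_E(\alpha)\ge h$.
\end{proof}

The hypotheses of part 2 are unchanged by renorming, so let $N$ be any equivalent norm. Let $E$ have type $p_0$, and fix $1<r<p_0$ and $0<\varepsilon<1$.

\emph{Step 1: a large vector hidden by a small one.} The space $E$ is not isomorphic to a subspace of an $L_r$ space, since it would then embed in $L_1$. By (F2) and (F3), there are finite families $(y_i)$ and $(z_j)$ such that
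\[
\sum_i|\ip v{y_i}|^r\le\sum_j|\ip v{z_j}|^r\ \text{ for all }v,\qquad
\E N\Big(\sum_i\theta_iy_i\Big)>\varepsilon^{-3}\,\E N\Big(\sum_j\theta_j'z_j\Big),
\]
where all the $\theta_i,\theta'_j$ are independent and distributed as in (F3). The first inequality puts every $y_i$ in the span of the $z_j$, and we work in this span. On it, the vectors
\[
Z=\sum_j\theta_j'z_j\qquad\text{and}\qquad W=Z+\varepsilon\sum_i\theta_iy_i
\]
have densities. By Jensen's inequality, $\E N(W)\ge\varepsilon\,\E N(\sum\theta_iy_i)\ge\varepsilon^{-2}\E N(Z)$. After rescaling both families,
\begin{equation}\label{eq:sizes}
\E N(W)=1,\qquad\E N(Z)\le\varepsilon^2 .
\end{equation}

For $v\ne0$, the variables $\ip vZ$ and $\ip vW$ have the laws of $s\theta_1$ and $s'\theta_1$, with $0<s\le s'\le(1+\varepsilon)s$. Let $F$ be the distribution function of $\theta_1$. For every vector $a$,
\begin{equation}\label{eq:hidden}
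\big|\pr(\ip v{a+Z}\ge0)-\pr(\ip v{a+W}\ge0)\big|\le\sup_{x\in\real}\big|F((1+\varepsilon)x)-F(x)\big| .
\end{equation}
The right-hand side tends to $0$ with $\varepsilon$, because $F$ is a continuous distribution function.

\emph{Step 2: the choice of a direction.} Let $W'$ be an independent copy of $W$. By stability, $\E N(W+uW')=(1+u^r)^{1/r}$ for $u\ge0$. Put $\Phi(w)=\E g_w(W+\varepsilon w)$. Differentiating at $u=\varepsilon$, with $N(W')$ as dominating function, gives
\[
\E\Phi(W')=\varepsilon^{r-1}(1+\varepsilon^r)^{1/r-1}\le\varepsilon^{r-1}.
\]
We have $\Phi\ge0$, because $\Phi(w)$ is the derivative at $\varepsilon$ of the even convex function $u\mapsto\E N(W+uw)$. By \eqref{eq:sizes}, we also have $\E[N(W');\,N(W')\ge1/2]\ge1/2$. Consequently, some $w$ satisfies
\[
N(w)\ge1/2\qquad\text{and}\qquad\Phi(w)\le2\varepsilon^{r-1}N(w).
\]

\emph{Step 3: conclusion.} Take $e=w/N(w)$, $A=\varepsilon w+Z$ and $B=\varepsilon w+W$. By Step 2, $\E g_e(B)\le2\varepsilon^{r-1}$. By \eqref{eq:near} and \eqref{eq:sizes}, $\E g_e(A)\ge1-4\varepsilon$. Together with \eqref{eq:hidden}, these bounds verify the hypothesis of Proposition~\ref{prop:mask} as $\varepsilon\to0$. \hfill$\Box$

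\section{Under \texorpdfstring{$\ell_p$}{lp} norms}\label{sec:lp}

We now complement the lower bound \eqref{eq:gap} with inclusions that hold beyond subspaces of $L_1$. Write $h_p=h_{\ell_p}$. The upper bounds below hold for all $L_p$-norms, and the lower bounds are realised in the spaces $\ell_p^d$.

\begin{theorem}\label{thm:lp}
Let $0<\alpha<1$.
\begin{enumerate}
\item If $1\le p\le2$, then $h_p(\alpha)=(1-\alpha)/2$.
\item If $2<p\le3$, then $h_p(\alpha)=\min\{1/2,\,1-\alpha\}$. For every $L_p$-norm $N$ and every $X$,
\[
\calD(1-\alpha\mid X)\subseteq G_N(\alpha\mid X).
\]
\item If $3<p<\infty$, then $h_p(\alpha)<1/2$ if and only if $\alpha>1/2$. Moreover,
\begin{equation}\label{eq:orderp}
\min\Big\{\frac14,\,\frac{p(1-\alpha)}{18}\Big\}\le h_p(\alpha)\le2p(1-\alpha).
\end{equation}
\item If $p=\infty$, then $h_p(\alpha)=1/2$.
\end{enumerate}
\end{theorem}

\begin{rem}[On nearly deepest points]
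Consider sequences $Y_n$, in $\ell_p$ spaces of arbitrary finite dimensions, with $HD(Y_n)\to1/2$. By Theorem~\ref{thm:lp}, the largest possible value of $\limsup R(Y_n)$ is
\[
0\quad(1\le p\le2),\qquad\tfrac12\quad(2<p<\infty),\qquad1\quad(p=\infty).
\]
The extremal examples are Gaussian clusters in which one randomly chosen coordinate is corrupted. Such a corruption can dominate the $\ell_p$ norm, for $p>2$, while barely changing the law of any projection.
\end{rem}

\begin{rem}[On fixed dimension]
The lower bound in \eqref{eq:orderp} already occurs in $\real^3$. For $\ell_\infty^3$, the same example gives a point of depth at least $1/4$ which is not a geometric quantile of any order $\alpha<1$.
\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:lp}.}
Part 1 follows from Theorem~\ref{thm:char}. We assume $p>2$ from now on.

\emph{Lower bounds in high dimension.} Let $J$ be a uniformly chosen vector of the standard basis of $\real^d$, independent of $G$. For $v\in S^{d-1}$, the variable $\ip vG$ has a density bounded by $1$, and $\E|\ip vJ|\le d^{-1/2}$. Hence, for all $a\in\real^d$ and $L>0$,
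\begin{equation}\label{eq:spike}
\big|\pr(\ip v{a+G+LJ}\ge0)-\pr(\ip v{a+G}\ge0)\big|\le Ld^{-1/2}.
\end{equation}

For $p<\infty$, take
\[
e=d^{-1/p}\mathbf 1,\qquad A=(\log d)\mathbf 1+G,\qquad B=A+LJ,\qquad L=d^{1/4+1/(2p)} .
\]
The bound \eqref{eq:spike} tends to $0$ as $d\to\infty$. Since $\E\|G\|_p=O(d^{1/p})$, \eqref{eq:near} gives $\E g_e(A)\to1$. Separating the corrupted coordinate and applying H\"older's inequality to the others,
\[
|g_e(B)|=\frac{d^{-1/p}\big|\sum_iB_i^{\langle p-1\rangle}\big|}{\|B\|_p^{p-1}}\le d^{-1/p}+\Big(\frac{\|A\|_p}{\|B\|_p}\Big)^{p-1}.
\]
As $\E\|A\|_p=o(L)$ and $|g_e|\le1$, we get $\E g_e(B)\to0$. Proposition~\ref{prop:mask} now gives $h_p(\alpha)\ge\min\{1/2,1-\alpha\}$.

For $p=\infty$, take $e=\mathbf 1$ and $Y=G+d^{1/4}J$. By \eqref{eq:spike}, $HD(Y)\to1/2$. On the event $\|G\|_\infty<d^{1/4}/2$, whose probability tends to $1$, we have $g_e(Y)=1$. Thus $R(Y)\to1$, which proves part 4.

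\emph{Lower bound in $\real^3$.} Let $3<p\le\infty$, $e=3^{-1/p}\mathbf 1$ and $0<h\le1/4$. Let $b_1,b_2,b_3$ be the permutations of $(1,-2/3,-2/3)$. They are linearly independent and their sum is $-\mathbf 1/3$, so the origin is interior to the tetrahedron with vertices $b_1,b_2,b_3,\mathbf 1$. Let $Y$ spread mass $h$ uniformly on a small ball around each $b_i$, and mass $1-3h$ on a small ball around $\mathbf 1$. If the balls are small enough, every halfspace with the origin on its boundary contains one of them. Hence $HD(Y)\ge h$.

If $p=\infty$, then $g_e(Y)=1$ almost surely, so $R(Y)=1$. If $p<\infty$, then $g_e(\mathbf 1)=1$ and, with $\eta=(2/3)^p\le8/(9p)$,
\[
g_e(b_i)=\frac{3^{-1/p}(1-3\eta)}{(1+2\eta)^{1-1/p}}\ge3^{-1/p}\,\frac{1-3\eta}{1+2\eta}\ge1-\frac{\log3}p-5\eta>1-\frac6p .
\]
By continuity, $R(Y)>1-18h/p$ for small balls. This gives the lower bound in \eqref{eq:orderp}.

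\emph{Reduction for the upper bounds.} Let $2<p<\infty$, let $N$ be given by \eqref{eq:Lp}, and let $N(e)=1$. Define a probability measure $\nu$ and a linear map $y\mapsto\xi_y\in L_p(\nu)$ by
\[
\nu(dv)=|\ip ve|^p\mu(dv),\qquad\xi_y(v)=\frac{\ip vy}{\ip ve}.
\]
Then $\xi_e=1$, $\|\xi_y\|_p\le N(y)$ and $g_e(y)=N(y)^{1-p}\,\E_\nu\xi_y^{\langle p-1\rangle}$. Therefore
\begin{equation}\label{eq:reduce}
g_e(y)>0\quad\Longrightarrow\quad g_e(y)\le\Gamma(\xi_y),\qquad\text{where }\ \Gamma(\xi)=\frac{\E_\nu\xi^{\langle p-1\rangle}}{\|\xi\|_p^{p-1}} .
\end{equation}

\emph{Upper bound for $2<p\le3$.} The Euclidean seminorm $M(y)=\|\xi_y\|_2$ satisfies $M(e)=1$. Wherever $M(y)\ne0$, hence almost everywhere, we have $\ip{\nabla M(y)}e=\E_\nu\xi_y/\|\xi_y\|_2\ge-1$. We claim that, at such points,
\[
2g_e(y)\le1+\ip{\nabla M(y)}e .
\]
This is clear if $g_e(y)\le0$, and follows from \eqref{eq:reduce} and Lemma~\ref{lem:moment}(b) otherwise. A Euclidean seminorm satisfies \eqref{eq:K} with $K=1$, so \eqref{eq:avg} gives $\E\ip{\nabla M(Y)}e\le\tau(Y)$. Maximising over $e$, we obtain
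\[
R(Y)\le\frac{1+\tau(Y)}2=1-HD(Y).
\]
This completes part 2.

\emph{Upper bound in \eqref{eq:orderp}.} The set $\{y:\E_\nu\xi_y\le0\}$ is a halfspace with the origin on its boundary. On it, $g_e\le2^{-1/p}$ by \eqref{eq:reduce} and Lemma~\ref{lem:moment}(a). Hence
\[
1-R(Y)\ge(1-2^{-1/p})\,HD(Y)\ge\frac{HD(Y)}{2p}.
\]

\emph{Orders above $1/2$.} It remains to show that $h_p(\alpha)<1/2$ for $\alpha>1/2$. The idea is to detect the sign of $g_e$ from a bounded number of randomly sampled functionals. Fix $\delta>0$ with $3\delta<2\alpha-1$. Let $V_1,\dots,V_k$ be independent with law $\nu$, and independent of $Y$. Define a random linear map and an odd continuous function on $\real^k\setminus\{0\}$ by
\[
Ty=\big(\xi_y(V_1),\dots,\xi_y(V_k)\big),\qquad
\Psi(z)=\max\Big\{-1,\min\Big\{1,\ \frac4\delta\,\frac{\sum_iz_i^{\langle p-1\rangle}}{\sum_i|z_i|^{p-1}}\Big\}\Big\}.
\]

Suppose that $g_e(y)>\delta$, and scale $y$ so that $\|\xi_y\|_p=1$. The variables $\zeta_i=\xi_y(V_i)^{\langle p-1\rangle}$ then satisfy $\E\zeta_i>\delta$, by \eqref{eq:reduce}, and $\E|\zeta_i|^{p/(p-1)}=1$. The weak law of large numbers is uniform under this moment bound. We may thus choose $k$, depending only on $p$ and $\delta$, so that with probability at least $1-\delta$ we have both $k^{-1}\sum\zeta_i\ge\delta/2$ and $k^{-1}\sum|\zeta_i|\le2$. On this event, $\Psi(Ty)=1$.

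By (F1), there is a polynomial $\varphi$ on $S^{k-1}$ such that $|\calH\varphi-\Psi|\le\delta$ on $\real^k\setminus\{0\}$. It depends only on $p$ and $\delta$. We have $\calH\varphi\ge-1-\delta$ on all of $\real^k$, and $\E\,\calH\varphi(Ty)\ge(1-\delta)^2-\delta(1+\delta)=1-3\delta$ when $g_e(y)>\delta$. Considering the cases $g_e(y)\le\delta$ and $g_e(y)>\delta$ separately, we find that for all $y\ne0$,
\[
2g_e(y)\le1+3\delta+\E\,\calH\varphi(Ty).
\]
Conditionally on $T$,
\[
\E\big[\calH\varphi(TY)\mid T\big]=\int\E\big[\sgn\ip{T^\top v}Y\mid T\big]\,\varphi(v)\,\sigma(dv)\le\|\varphi\|_{L_1(\sigma)}\,\tau(Y).
\]
Hence $2R(Y)\le1+3\delta+\|\varphi\|_{L_1(\sigma)}\tau(Y)$. If $R(Y)>\alpha$, then $\tau(Y)\ge(2\alpha-1-3\delta)/\|\varphi\|_{L_1(\sigma)}$. This positive bound depends only on $p$ and $\alpha$, so $h_p(\alpha)<1/2$. \hfill$\Box$

\section{Conclusion}

How well Tukey depth controls geometric quantiles depends on how close the norm is to $L_1$. Subspaces of $L_1$, and only they, obey the univariate inclusion. Among spaces of nontrivial type, the best dimension-free level over equivalent norms is either $(1-\alpha)/2$ or at least $\min\{1/2,1-\alpha\}$, and both values occur. Along the $\ell_p$ scale, the optimal level jumps from the first value to the second as soon as $p$ exceeds $2$. Two points are not settled here. For $3<p<\infty$ and $\alpha>1/2$, we have found the optimal level only up to universal constants. We also do not know whether Theorem~\ref{thm:gap} holds without the type assumption.

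\begin{thebibliography}{99}\small
\bibitem{AKR} A.~Andoni, R.~Krauthgamer and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 47:890--916, 2018.
\bibitem{Bolker} E.~D. Bolker. A class of convex bodies. \emph{Trans. Amer. Math. Soc.}, 145:323--345, 1969.
\bibitem{CC} A.~Chakraborty and P.~Chaudhuri. The spatial distribution in infinite dimensional spaces and related quantiles and depths. \emph{Ann. Statist.}, 42:1203--1231, 2014.
\bibitem{Chakraborty} B.~Chakraborty. On affine equivariant multivariate quantiles. \emph{Ann. Inst. Statist. Math.}, 53:380--403, 2001.
\bibitem{Chaudhuri} P.~Chaudhuri. On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.}, 91:862--872, 1996.
\bibitem{Dor} L.~E. Dor. Potentials and isometric embeddings in $L_1$. \emph{Israel J. Math.}, 24:260--268, 1976.
\bibitem{Durier} R.~Durier. Continuous location theory under majority rule. \emph{Math. Oper. Res.}, 14:258--274, 1989.
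\bibitem{Groemer} H.~Groemer. \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press, 1996.
\bibitem{Kemperman} J.~H.~B. Kemperman. The median of a finite measure on a Banach space. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 217--230. North-Holland, 1987.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LP} J.~Lindenstrauss and A.~Pe{\l}czy\'nski. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. \emph{Studia Math.}, 29:275--326, 1968.
\bibitem{Romon} G.~Romon. Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces. Preprint, 2022.
\bibitem{RS} P.~J. Rousseeuw and A.~Struyf. Characterizing angular symmetry and regression symmetry. \emph{J. Statist. Plann. Inference}, 122:161--173, 2004.
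\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. 2nd edition, Cambridge University Press, 2014.
\bibitem{SKV} S.~Singha, M.~Kratz and S.~Vadlamani. Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347, 2026.
\bibitem{Tukey} J.~W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, vol.~2, 523--531, 1975.
\bibitem{Weil} W.~Weil. Centrally symmetric convex bodies and distributions. \emph{Israel J. Math.}, 24:352--367, 1976.
\end{thebibliography}

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{A Moment Inequality}\label{app:moment}

The following lemma compares the functional $\Gamma$ of \eqref{eq:reduce} with its Euclidean counterpart. Expectations and norms refer to an arbitrary probability space.

\begin{lemma}\label{lem:moment}
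Let $2<p<\infty$, and let $\xi\in L_p$ be nonzero with $\Gamma:=\E\xi^{\langle p-1\rangle}/\|\xi\|_p^{p-1}>0$.
\begin{enumerate}
\item[(a)] If $\E\xi\le0$, then $\Gamma\le2^{-1/p}$.
\item[(b)] If $p\le3$, then $2\Gamma\le1+\E\xi/\|\xi\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_+$ and $\xi_-$ be the positive and negative parts of $\xi$, scaled so that $\E\xi_+^p=1$. Put
\[
a=\E\xi_+^{p-1},\qquad b=\E\xi_-^{p-1},\qquad c=\E\xi_-^p,\qquad\kappa=a^p .
\]
Then $b<a$ and $\Gamma=(a-b)(1+c)^{-(p-1)/p}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\pr(\xi>0)\ge\kappa,\qquad\E\xi_+\ge a^{p-1}.
\end{equation}
Define $\beta\in[0,\pi/2)$ by $\cos^2\beta=\kappa$, so that $a=(\cos\beta)^{2/p}$. For $p\le3$, we will find $\gamma\in[0,\pi/2)$ such that
\begin{equation}\label{eq:angles}
\frac{\E\xi}{\|\xi\|_2}\ge\cos(\beta+\gamma),\qquad\Gamma\le(\cos\beta)^{2/p}(\cos\gamma)^{2/(4-p)} .
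\end{equation}

\emph{Case $\E\xi\le0$.} Put $\lambda=1/(p-1)\in(0,1)$ and $\omega=b/(a+b)<1/2$. By \eqref{eq:holder} and H\"older's inequality,
\[
\E\xi_-\le b^\lambda(1-\kappa)^{1-\lambda},\qquad\E\xi_+\ge a^{p-1}=a^\lambda\kappa^{1-\lambda}.
\]
Since $\|\xi\|_{p-1}=(a+b)^\lambda$, we obtain
\[
0\le\frac{-\E\xi}{\|\xi\|_{p-1}}\le\Delta(\lambda):=\omega^\lambda(1-\kappa)^{1-\lambda}-(1-\omega)^\lambda\kappa^{1-\lambda}.
\]
As $\omega<1-\omega$, this forces $\kappa<1/2$. Hence $\Gamma\le a<2^{-1/p}$, which proves (a).

Now let $p\le3$, so that $\lambda\ge1/2$ and $\|\xi\|_2\ge\|\xi\|_{p-1}$. With $\omega$ and $\kappa$ held fixed, the function $\Delta$ is nonincreasing, because $\omega<1-\kappa$ and $\kappa<1-\omega$. Define $\gamma$ by $\sin^2\gamma=\omega$. Then
\[
\frac{-\E\xi}{\|\xi\|_2}\le\Delta(1/2)=-\cos(\beta+\gamma),\qquad\Gamma\le a-b\le\frac{a^2}{a+b}=a\cos^2\gamma .
\]
Since $2/(4-p)\le2$, \eqref{eq:angles} follows.

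\emph{Case $\E\xi>0$ and $p\le3$.} By H\"older's inequality (with $c^0=1$),
\[
\E\xi_+^2\le s_+:=a^{p-2},\qquad\E\xi_-^2\le s_-:=b^{p-2}c^{3-p}.
\]
By \eqref{eq:holder}, $\E\xi_+\ge\sqrt{\kappa s_+}$ and $\E\xi_-\le\sqrt{(1-\kappa)s_-}$. Define $\gamma$ by $\tan^2\gamma=s_-/s_+$. Since $\E\xi>0$,
\[
\frac{\E\xi}{\|\xi\|_2}\ge\frac{\E\xi}{\sqrt{s_++s_-}}\ge\frac{\sqrt{\kappa s_+}-\sqrt{(1-\kappa)s_-}}{\sqrt{s_++s_-}}=\cos(\beta+\gamma).
\]
H\"older's inequality for sums of two terms gives
\[
\frac1{\cos^2\gamma}=1+(b/a)^{p-2}c^{3-p}\le(1+b/a)^{p-2}(1+c)^{3-p}.
\]
We have $(p-2)/(4-p)\le1$ and $(3-p)/(4-p)\le1/2\le(p-1)/p$. Therefore
\[
(\cos\gamma)^{2/(4-p)}\ge(1+b/a)^{-1}(1+c)^{-(p-1)/p}\ge\Gamma/a,
\]
and \eqref{eq:angles} holds again.

\emph{Proof of (b).} On $[0,\pi/2)$, we have $-\log\cos x=\sum_{k\ge1}c_kx^{2k}$ with all $c_k>0$. The function $f(x)=\sqrt{-\log\cos x}$ is thus the $\ell_2$ norm of the nonnegative convex functions $\sqrt{c_k}\,x^k$, and so it is convex. By convexity, the Cauchy--Schwarz inequality and \eqref{eq:angles},
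\[
-\log\cos^2\frac{\beta+\gamma}2=2f\Big(\frac{\beta+\gamma}2\Big)^2\le\frac{\big(f(\beta)+f(\gamma)\big)^2}2\le\frac2pf(\beta)^2+\frac2{4-p}f(\gamma)^2\le-\log\Gamma .
\]
Hence $2\Gamma\le1+\cos(\beta+\gamma)\le1+\E\xi/\|\xi\|_2$.
\end{proof}

\end{document}
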